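# Reinforcement Learning with Stepwise Safety Constraints over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Many safety requirements must hold at each time step: for instance, the fraction of a population in a harmful state should never exceed a limit. We study finite Markov decision processes (MDPs) in which expected costs are constrained at every step of an infinite horizon. Exact feasibility is at least as hard as the Positivity problem for linear recurrences, and existing synthesis methods are incomplete. We determine the statistical and computational complexity of the problem when a violation of $\varepsilon$ is allowed.

With a generative model and a controlled analogue $\tau$ of the mixing time, the minimax sample complexity for small $\varepsilon$ is $\widetilde\Theta(\tau/\varepsilon^3)$, and a polynomial-time algorithm attains it. This is slower than the $\varepsilon^{-2}$ rate for time-averaged constraints, and its leading term does not depend on the numbers of states and actions. For an arbitrary known MDP, approximating the optimal value is PSPACE-complete, whether $1/\varepsilon$ is written in binary or in unary.

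## 1 Introduction

Constrained reinforcement learning (RL) usually bounds a discounted sum or a long-run average of costs [5]. Such a bound lets a very unsafe period be offset by safe ones. This is inadequate when one policy is applied to a large population, such as patients sharing a hospital or devices sharing a power line. There, the expected cost at time $t$ is the load at time $t$, and it must stay below capacity for every $t$.

For a known MDP, this is the *initialized distributional safety* problem [4, 3]: decide whether some policy keeps the state distribution inside a given polytope forever, and synthesize one. It is Positivity-hard even for Markov chains [2], and exactly safe policies can require infinite memory [3]. The algorithms of [3] search for invariants of a prescribed shape and can fail on feasible instances.

A learner never knows the transitions exactly, so the relevant version allows a slack $\varepsilon$. To our knowledge, its two basic questions have remained open. Can finitely many samples yield a policy that satisfies infinitely many constraints, and how many samples are needed? Is the relaxed problem computable for a general MDP, and at what cost? Our contributions are as follows.

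1. We give a polynomial-time algorithm that uses $\widetilde O(\tau/\varepsilon^3+S^2A\tau/\varepsilon^2)$ samples and outputs a finite-memory policy whose cost at every time is at most $\varepsilon$ above the best achievable peak. Here $S$ and $A$ count states and actions, and $\tau$ is the steering time of Definition 2.1. The algorithm can also maximize average reward.

2. We prove that $\Omega(\tau/\varepsilon^3)$ samples are necessary, even with five states, two actions and one constraint. The optimal *value*, in contrast, can be estimated at rate $\varepsilon^{-2}$. We also show that the diameter cannot replace $\tau$: no finite sample size suffices for MDPs of diameter one.

3. With no assumption on the MDP, we show that finite-memory $\varepsilon$-optimal policies exist and that approximating the optimal value is PSPACE-complete.

### 1.1 Related work

Akshay, Genest and Vyas [4] solve the uninitialized safety problem, in which the initial distribution may be chosen freely. For the initialized problem, El Chamie et al. [14] and Akshay et al. [3] synthesize policies from invariant sets. Approximate or robust verification is known for Markov chains [1] and for MDPs with a unique compact invariant set of distributions [8]. Our planning result concerns synthesis, covers every finite MDP, and has a matching hardness result.

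Discounted and time-averaged constraints can be learned from a generative model at rate $\varepsilon^{-2}$ [28, 19]. Time-averaged constraints remain learnable in weakly communicating MDPs [9]. McMahan and Zhu [21] study a different requirement, an almost-sure bound on accumulated cost. The closest learning result is that of Deng et al. [13], who impose group-fairness constraints at each step of a finite episode and assume positive transition probabilities. Their bounds grow polynomially with the horizon. As they do, we treat a per-step constraint as a cost charged at a single time, so that a simulation argument [20] applies.

Several of our tools are borrowed. Playing multiplicative weights against best responses is standard [16, 26, 22]. Hong et al. [18] couple a real process to a simulated one in restless bandits. Our hardness proof uses prime-length cycles as a clock [25], interactive proofs as the source of a gap [24, 10], and the round-by-round checking of claimed game values familiar from refereed games [15].

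## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $\mathrm{sp}(f)=\max f-\min f$. The notation $\widetilde O$ hides logarithmic factors in all parameters.

### 2.1 Stepwise safety

An MDP has states $\mathcal S$, actions $\mathcal A$, a kernel $P(\cdot\mid s,a)$, an initial law $\mu$, and costs $c_1,\dots,c_m:\mathcal S\times\mathcal A\to[0,1]$. Policies may be randomized and history-dependent. The *peak cost* of a policy and its optimal value are
$$\rho(\pi)=\sup_{t\ge0}\ \max_{j\le m}\ \mathbb E^\pi c_j(s_t,a_t),\qquad \rho^*=\inf_\pi\rho(\pi).$$
A policy is *$\varepsilon$-optimal* if $\rho(\pi)\le\rho^*+\varepsilon$. After shifting and scaling, any finite system of linear inequalities on the law of $(s_t,a_t)$, imposed for all $t$, takes the form $\rho(\pi)\le1/2$. If this constraint can be met with margin $\varepsilon$, an $\varepsilon$-optimal policy meets it exactly.

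Let $\rho_T\le\rho^*$ be the optimal value when only times $t<T$ count. For a fixed initial law, every policy has a Markov counterpart with the same law of $(s_t,a_t)$ for all $t$ [23, Theorem 5.5.1]. Over a finite horizon, these laws form a polytope described by the flow equations.

### 2.2 Steering time

Let $\mathcal R_t(s)$ be the polytope of laws of $s_t$ that are attainable from $s_0=s$.

**Definition 2.1 (Steering time).** An MDP has steering time at most $\tau$ if, for all $s,s'$ and all $\nu'\in\mathcal R_\tau(s')$, some $\nu\in\mathcal R_\tau(s)$ satisfies $\mathrm{TV}(\nu,\nu')\le1/2$.

For a Markov chain this is the pairwise mixing time. In general it does not require every policy to mix. For example, suppose the diameter is $D$ and each state has an action that stays put. Then $\tau=\lceil2D\rceil$ works: draw a target from $\nu'$, travel there and wait. If instead all rows of $P$ dominate a common measure of mass $\kappa$, then $\tau=\lceil1/\kappa\rceil$ works, by Lemma 4.1.

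### 2.3 Learning protocol

The learner knows $\mu$, the costs and $\tau$, but not $P$. It adaptively queries pairs $(s,a)$ and receives independent samples from $P(\cdot\mid s,a)$. It then outputs one policy, which is run forever from $\mu$. That policy may keep learning from its own trajectory.

## 3 Learning Algorithm

The algorithm plans in a coarse model, balances the resulting policies using real trajectories, and then repeats them indefinitely. The integers $n,G,L,K$ are chosen in Section 4.1.

**Data gathering and estimation.** Draw $n$ samples from each pair $(s,a)$ and form the empirical kernel $\widehat P$.

**Balancing the time steps.** For a probability vector $w$ on the pairs $(t,j)$ with $0\le t<L$ and $j\le m$, let
$$J(\pi,w)=\sum_{t,j}w(t,j)\,\mathbb E^\pi c_j(s_t,a_t).$$
Start with $w_1$ uniform. For $k=1,\dots,K$:

1. Compute by backward induction a Markov policy $\pi_k$ that minimizes $J(\cdot,w_k)$ in the model $\widehat P$.
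2. Sample one trajectory of $\pi_k$ of length $L$ in the true MDP, and set $g_k(t,j)=c_j(s_t,a_t)$.
3. Set $w_{k+1}(t,j)\propto w_k(t,j)\exp\big(g_k(t,j)\sqrt{8\ln(Lm)/K}\big)$.

**Steering.** For each state $s$ and index $k$, compute a $G$-step policy $\sigma_{s,k}$ started at $s$. It minimizes the total variation distance between its final law and the law of $s_G$ under $\pi_k$ started from $\mu$. Both laws are computed in $\widehat P$, so this is a linear program.

**The output policy.** Draw $U$ uniformly from $\{0,\dots,L-1\}$, and follow a uniformly chosen $\pi_k$ at times $t<U$. From time $U$ on, proceed in rounds of length $L$. In a round that starts at state $s$, draw a fresh uniform $k$, run $\sigma_{s,k}$, and then apply the decision rules of $\pi_k$ for steps $G,\dots,L-1$.

The steering periods may be unsafe. The random offset $U$ makes it unlikely that any given time falls in one.

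## 4 Theoretical Analysis

All proofs appear in Appendix A.

### 4.1 Choice of parameters

Let $(\mathcal Tf)(s)=\min_a\sum_{s'}P(s'\mid s,a)f(s')$, and fix an accuracy $\eta\le1/8$.

**Choice of $G$ and $L$.** Take $G=\tau\lceil\log_2(1/\eta)\rceil$ and $L=G\lceil1/\eta\rceil$.

**Lemma 4.1.** *For $t\ge1$ and $\alpha\ge0$, the following are equivalent:*

- *for all $s,s'$, every law in $\mathcal R_t(s')$ is within distance $\alpha$ of $\mathcal R_t(s)$;*
- *$\mathrm{sp}(\mathcal T^tf)\le\alpha\,\mathrm{sp}(f)$ for all $f$.*

*If the steering time is at most $\tau$, then any law attainable at time $G$ from any initial law is within distance $\eta$ of $\mathcal R_G(s)$, for every $s$.*

**Choice of $n$.** Take the least positive integer $n$ with $G\big(S\ln(n+1)+\ln(2SA/\delta)\big)\le2\eta^2n$. Thus $n=\widetilde O(S\tau/\eta^2)$.

**Definition 4.1 (Accuracy).** The model $\widehat P$ is *accurate* if, for every initial law and policy, the laws of the first $G$ transitions under $P$ and $\widehat P$ are within total variation distance $\eta$.

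**Lemma 4.2.** *With probability at least $1-\delta/2$, the model $\widehat P$ is accurate.*

An accurate model need not predict the cost at time $L\gg G$ to within $O(\eta)$. It nevertheless gives good best responses over horizon $L$.

**Lemma 4.3.** *Suppose $\widehat P$ is accurate. For any costs in $[0,1]$ and any $w$, the minima of $J(\cdot,w)$ in $P$ and $\widehat P$ differ by at most $3\eta$. The policy $\pi_w$ found by backward induction in $\widehat P$ satisfies, in the true MDP,*
$$J(\pi_w,w)\le\min_\pi J(\pi,w)+8\eta.$$

**Choice of $K$.** Take $K=\lceil\eta^{-2}\ln(4Lm/\delta)\rceil$.

**Lemma 4.4.** *Given an accurate $\widehat P$, with probability at least $1-\delta/2$,*
$$\frac1K\sum_k\mathbb E^{\pi_k}c_j(s_t,a_t)\le\rho^*+11\eta\qquad\text{for all }t<L,\ j\le m.$$

**Lemma 4.5.** *Suppose the averages in Lemma 4.4 are all at most $b$. Suppose also that, in the true MDP, each $\sigma_{s,k}$ ends within distance $\xi$ of the law of $s_G$ under $\pi_k$. Then the output policy has peak cost at most $b+\xi+G/L$.*

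### 4.2 Main theorems

**Sample complexity.** The first two theorems identify the minimax rate.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$ and $\eta=\varepsilon/17$. On any MDP with steering time at most $\tau$, the algorithm outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses*
$$KL+SAn=\widetilde O\Big(\frac{\tau}{\varepsilon^3}+\frac{S^2A\tau}{\varepsilon^2}\Big)$$
*samples and time polynomial in $S,A,m,\tau,1/\varepsilon$ and $\log(1/\delta)$. The $SAn$ samples used for $\widehat P$ alone suffice to estimate $\rho^*$ within $\varepsilon$.*

**Theorem 4.2.** *There are absolute constants $c,\varepsilon_0,\tau_{\min}>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, $\tau\ge\tau_{\min}$ and $\delta\le1/8$. Suppose a learner is $\varepsilon$-optimal with probability at least $1-\delta$ on every MDP with five states, two actions, one cost and steering time at most $\tau$. Then on one such MDP its expected number of samples is at least*
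$$c\,\tau\,\varepsilon^{-3}\ln(1/\delta).$$

Adding duplicate actions and unreachable duplicate states extends Theorem 4.2 to all $S\ge5$ and $A\ge2$. The minimax sample complexity is therefore $\widetilde\Theta(\tau/\varepsilon^3)$ whenever $\tau\ge\tau_{\min}$ and $\varepsilon\le\min\{\varepsilon_0,1/(S^2A)\}$. Finding a safe policy is polynomially harder than estimating the best safety level.

**Proposition 4.1.** *No finite number of samples suffices to output a $1/400$-optimal policy with probability $2/3$ on all MDPs with two states, three actions, four costs and diameter one.*

**Reward maximization.** For a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, let $\mathrm{gain}(\pi)=\liminf_T\frac1T\sum_{t<T}\mathbb E^\pi r(s_t,a_t)$.

**Corollary 4.1.** *Let $b\in[0,1]$ be given. Suppose some policy has $\rho(\pi)\le b$, and let $v^*$ be the supremum of the gain over such policies. Within the sample and time bounds of Theorem 4.1, one can find, with probability at least $1-\delta$, a policy with peak cost at most $b+\varepsilon$ and gain at least $v^*-\varepsilon$.*

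**Computational complexity.** We now drop the steering assumption. The MDP is given explicitly, with rational data in binary.

**Theorem 4.3.** *For every finite MDP and every $\varepsilon\in(0,1)$, there is a finite-memory $\varepsilon$-optimal policy. A number within $\varepsilon$ of $\rho^*$ can be computed in space polynomial in the input length and $\log(1/\varepsilon)$.*

**Theorem 4.4.** *It is PSPACE-hard to distinguish $\rho^*\le1/2$ from $\rho^*\ge1/2+\varepsilon$, even with two actions, one cost and $1/\varepsilon$ written in unary.*

## 5 Discussion

### 5.1 The source of the third power

A corrective maneuver lasts about $\tau$ steps. A slack of $\varepsilon$ therefore pays for only one maneuver every $\tau/\varepsilon$ steps. Between maneuvers the process drifts, and the policy must anticipate that drift to accuracy $\varepsilon$. This takes $\varepsilon^{-2}$ trajectories of length $\tau/\varepsilon$.

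### 5.2 Remaining gaps

We do not claim that the lower-order term $S^2A\tau/\varepsilon^2$ or the logarithmic factors are optimal. Theorem 4.4 uses an inverse-polynomial gap, so it does not determine the complexity for a fixed constant $\varepsilon$. We also leave open learning without a generative model.

## A Omitted Proofs

Auxiliary symbols are local to each subsection.

### A.1 Proof of Lemma 4.1

Backward induction gives $\mathcal T^tf(s)=\min_{\nu\in\mathcal R_t(s)}\nu f$. By the minimax theorem,
$$\min_{\nu\in\mathcal R_t(s)}\mathrm{TV}(\nu,\nu')=\max_{f\in[0,1]^{\mathcal S}}\big(\mathcal T^tf(s)-\nu'f\big).$$
Maximizing over $\nu'\in\mathcal R_t(s')$ and over $s,s'$ turns the right side into $\max_{f\in[0,1]^{\mathcal S}}\mathrm{sp}(\mathcal T^tf)$. The equivalence follows because $\mathcal T$ commutes with adding constants and with positive scaling.

Iterating gives $\mathrm{sp}(\mathcal T^Gf)\le\eta\,\mathrm{sp}(f)$. A law attainable at time $G$ is a mixture of laws from the sets $\mathcal R_G(s')$. Distance to the convex set $\mathcal R_G(s)$ is a convex function, which proves the last claim. ∎

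### A.2 Proof of Lemma 4.2

The empirical law $\widehat p$ of $n$ samples from a law $p$ on $S$ points satisfies $\Pr[\mathrm{KL}(\widehat p\|p)>x]\le(n+1)^Se^{-nx}$ [11, Theorem 11.2.1]. By a union bound, with probability at least $1-\delta/2$ every row has divergence at most $2\eta^2/G$. The chain rule then bounds the divergence over $G$ transitions by $2\eta^2$, for every policy and initial law. Pinsker's inequality finishes the proof. ∎

### A.3 Proof of Lemma 4.3

Split the horizon into blocks $[i\tau,(i+1)\tau)$, and let $W_i$ be the total weight of block $i$. The weighted cost incurred in block $i$ lies in $[0,W_i]$, and $\sum_iW_i=1$.

Let $V_i$ and $\widehat V_i$ be the optimal costs-to-go at time $i\tau$ in $P$ and $\widehat P$. Let $Y_i$ be the true cost-to-go of $\pi_w$. All three vanish at $i=L/\tau$.

Since $\mathcal T^\tau V_{i+1}\le V_i\le W_i+\mathcal T^\tau V_{i+1}$, Lemma 4.1 gives
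$$\mathrm{sp}(V_i)\le W_i+\tfrac12\mathrm{sp}(V_{i+1}),\qquad\text{so}\qquad\sum_i\mathrm{sp}(V_i)\le2.$$
Let $\widehat{\mathcal T}$ be the corresponding operator for $\widehat P$. Accuracy implies $\|\widehat{\mathcal T}^\tau f-\mathcal T^\tau f\|_\infty\le\eta\,\mathrm{sp}(f)$. Hence $\widehat{\mathcal T}^\tau$ multiplies spans by at most $1/2+2\eta\le3/4$, and the same argument gives $\sum_i\mathrm{sp}(\widehat V_i)\le4$.

Fix a policy for block $i$ and a terminal function $f$. The expectation of the block cost plus $f$ differs between the two models by at most $\eta(W_i+\mathrm{sp}(f))$. Apply this to all block policies with $f=V_{i+1}$, and to $\pi_w$ with $f=\widehat V_{i+1}$:
$$\|V_i-\widehat V_i\|_\infty\le\|V_{i+1}-\widehat V_{i+1}\|_\infty+\eta\big(W_i+\mathrm{sp}(V_{i+1})\big),$$
$$\|Y_i-\widehat V_i\|_\infty\le\|Y_{i+1}-\widehat V_{i+1}\|_\infty+\eta\big(W_i+\mathrm{sp}(\widehat V_{i+1})\big).$$
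Summing over $i$ gives $\|V_0-\widehat V_0\|_\infty\le3\eta$ and $\|Y_0-\widehat V_0\|_\infty\le5\eta$. Both claims follow. ∎

### A.4 Proof of Lemma 4.4

Let $M=Lm$, and write $e$ for a pair $(t,j)$. The regret bound for exponential weights [7, Theorem 2.2] gives
$$\max_e\sum_kg_k(e)\le\sum_k\langle w_k,g_k\rangle+\sqrt{K\ln M/2}.$$
Given the past, $g_k(t,j)$ has mean $\mathbb E^{\pi_k}c_j(s_t,a_t)$, and $\langle w_k,g_k\rangle$ has mean $J(\pi_k,w_k)$. Lemma 4.3 holds for all $w$ simultaneously, so $J(\pi_k,w_k)\le\rho^*+8\eta$.

Apply the one-sided Azuma–Hoeffding inequality to these $M+1$ sequences, each with failure probability $\delta/(4M)$. Every deviation is at most $\sqrt{K\ln(4M/\delta)/2}\le K\eta$, and so is the regret. Two deviations and the regret add at most $3\eta$ to the average. ∎

### A.5 Proof of Lemma 4.5

Fix $t$ and $j$, and condition on $U$. If $t<U$, the expected cost is at most $b$. Otherwise $t$ has offset $u=(t-U)\bmod L$ in its round.

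Suppose $u\ge G$, and condition on the starting state and the index $k$ of the round. Since $\pi_k$ is Markov, the law of the state and action at offset $u$ is within $\xi$ of their law at time $u$ under $\pi_k$ from $\mu$. The index $k$ is uniform, so the expected cost is at most $b+\xi$.

At most $G$ of the $L$ values of $U$ give $u<G$, and for these the cost is at most one. ∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.1

**Theorem 4.1.** Assume the events of Lemmas 4.2 and 4.4. By Lemma 4.1, for each $s$ and $k$ some steering policy has true error at most $\eta$. Changing the model moves each of the two laws involved by at most $\eta$. The linear program therefore has value at most $3\eta$, and its solution has true error at most $5\eta$. Lemma 4.5 bounds the peak cost by
$$\rho^*+11\eta+5\eta+\eta=\rho^*+\varepsilon.$$
The computation consists of $K$ backward inductions and weight updates, and $SK$ linear programs of polynomial size.

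For the last claim, the minimax theorem gives $\rho_L=\max_w\min_\pi J(\pi,w)$. By Lemma 4.3, the corresponding value $\widehat\rho_L$ in $\widehat P$ is within $3\eta$ of $\rho_L$. Apply Lemma 4.5 to a single Markov policy attaining $\rho_L$, with steering computed in the true MDP. This gives $\rho_L\le\rho^*\le\rho_L+2\eta$. Hence $|\widehat\rho_L-\rho^*|\le5\eta$. ∎

**Corollary 4.1.** Take $\eta=\varepsilon/23$. Before time $U$, use the mixture of Lemma 4.4. For the rounds, learn a second mixture as follows.

Given a target $v\in[0,1]$, run the balancing procedure with the coordinates
$$c_j(s_t,a_t)-b\quad(G\le t<L,\ j\le m),\qquad v-\frac1{L-G}\sum_{t=G}^{L-1}r(s_t,a_t).$$
Up to an additive constant, a convex combination of these is a weighted cost built from the $c_j$ and $1-r$. So Lemma 4.3 applies. The coordinates lie in $[-1,1]$, and after halving the learning rate, the average regret and each deviation in A.4 are at most $2\eta$.

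Suppose $v\le v^*$. There is a Markov policy with peak cost at most $b$ and gain above $v^*-\eta$. It has a window of length $L-G$, starting at some $t_0\ge G$, with average reward at least $v^*-\eta$. By Lemma 4.1 we can steer from $\mu$ to within $\eta$ of its law at $t_0$ in $G$ steps, and then follow that window. Under this comparator every coordinate has mean at most $2\eta$.

Consequently, when $v\le v^*$, all empirical coordinate averages are at most $2\eta+8\eta+2\eta+2\eta=14\eta$. Call $v$ *accepted* when this bound holds. For any accepted $v$, all true coordinate means of the mixture are at most $16\eta$.

Binary search over the multiples of $\eta$ finds an accepted $v$ whose successor is rejected or exceeds one. Thus $v\ge v^*-\eta$. The search takes $O(\log(1/\eta))$ runs, among which we divide the failure probability.

The proof of Lemma 4.5 uses only offsets $u\ge G$ within rounds. With steering error $5\eta$, it bounds the peak cost by $b+22\eta$. Each round has expected average reward at least $v-16\eta-5\eta-G/L\ge v^*-23\eta$. ∎

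### A.7 Proof of Theorem 4.2

Let $C=30000$ and $d=\lfloor\tau/7\rfloor-1$. Choose $\tau_{\min}$ so that $d\ge2C$, and let $\varepsilon_0=1/(52C)$. Set
$$H=\lfloor d/(C\varepsilon)\rfloor,\qquad\lambda=1/H,\qquad\theta=13\varepsilon.$$
Then $\lambda d\le2C\varepsilon\le1/26$ and $\lambda\le\varepsilon$.

**The two MDPs.** The states are the pairs $(y,z)\in\{0,1\}^2$ and a state $\bot$. Initially $y$ is uniform and $z=0$. The MDPs $M_+$ and $M_-$ have the following transitions.

- At $(y,z)$, the action *go* flips $z$. It also flips $y$, with probability $\lambda(1\pm\theta)$ if $y=0$ and $\lambda(1\mp\theta)$ if $y=1$.
- At $(y,z)$, the action *reset* moves to $\bot$.
- At $\bot$, either action moves to a uniform pair with probability $1/d$, and otherwise stays.

The cost is $1$ at $\bot$ and at pairs with $y\ne z$, and $0$ elsewhere. Bounding $\mathrm{KL}$ by $\chi^2$, corresponding rows of the two MDPs have divergence at most
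$$\frac{(2\lambda\theta)^2}{\lambda/4}=16\lambda\theta^2.\tag{1}$$

**Step 1: the steering time is at most $\tau$.** From any state, play *reset* once and then always *go*. At time $d+1$ the process is at $\bot$ with probability in $[1/4,1/2]$. Each pair has probability at least $\frac12\cdot\frac14(1-2\lambda d)\ge\frac1{10}$.

This law is within $9/10$ of every law, so Lemma 4.1 gives $\mathrm{sp}(\mathcal T^{d+1}f)\le0.9\,\mathrm{sp}(f)$. The claim follows because $0.9^7<1/2$, $7(d+1)\le\tau$, and $\mathcal T$ never increases spans.

**Step 2: $\rho^*\le1/2+\varepsilon$ in both MDPs.** In $M_+$, play *reset* with probability $q$ whenever $y=1$, and otherwise play *go*. Choose $q$ so that
$$(1-q)\big(1-2\lambda(1-\theta)\big)=1-2\lambda(1+\theta),$$
which gives $0<q\le8\lambda\theta$. This identity says that equal masses at $(0,z)$ and $(1,z)$ send equal masses to $(0,1-z)$ and $(1,1-z)$. The inflow from $\bot$ is also balanced. By induction, $y$ is uniform given $z$ at all times.

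The expected cost at time $t$ is therefore $\frac12+\frac12\Pr[s_t=\bot]$. At most $q/2$ enters $\bot$ per step, so $\Pr[s_t=\bot]\le dq/2$. Thus
$$\rho^*\le\tfrac12+2d\lambda\theta\le\tfrac12+52C\varepsilon^2\le\tfrac12+\varepsilon.$$
For $M_-$, reset at $y=0$ instead.

**Step 3: an $\varepsilon$-optimal policy rarely resets.** Fix an $\varepsilon$-optimal policy in either MDP. Let $f_t=2c(s_t)-1$ and $r_t=\Pr[s_t=\bot]$. Step 2 gives $\mathbb Ef_t\le4\varepsilon$ for all $t$.

The sum $f_t+f_{t+1}$ equals $2$ on a transition from $\bot$ to $\bot$. It can be negative only when *go* flips $y$, which has probability at most $2\lambda$. Hence $\mathbb E[f_t+f_{t+1}]\ge r_t-4\varepsilon$, and so
$$r_t\le12\varepsilon,\qquad-8\varepsilon\le\mathbb Ef_t\le4\varepsilon.\tag{2}$$
The probability of entering $\bot$ at step $t$ is $r_{t+1}-(1-1/d)r_t$. Summing over $t<H$, the probability of visiting $\bot$ by time $H$ is at most
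$$12\varepsilon(1+H/d)\le24/C=:\zeta.$$

**Step 4: no policy is $\varepsilon$-optimal in both MDPs.** Suppose one is. Alongside it, run a shadow process that always plays *go*. The two share their transitions until the first reset and move independently afterwards. Let $Q_\pm$ be the joint laws up to time $H$. By (1) and the chain rule,
$$\|\sqrt{Q_+}-\sqrt{Q_-}\|_2^2\le\mathrm{KL}(Q_+\|Q_-)\le2H\cdot16\lambda\theta^2=32\theta^2.$$

For the shadow, $m_t=\mathbb E[2y_t-1]$ satisfies $m_0=0$ and $m_{t+1}=(1-2\lambda)m_t\pm2\lambda\theta$. Its value $\widetilde f_H$ equals $(-1)^H(2y_H-1)$. Therefore
$$|\mathbb E_+\widetilde f_H-\mathbb E_-\widetilde f_H|\ge2\theta(1-e^{-2})>1.7\,\theta.$$

The difference $g=f_H-\widetilde f_H$ satisfies $|g|\le2$ and vanishes unless $\bot$ is visited. So $\mathbb E_\pm g^2\le4\zeta$. Factoring $Q_+-Q_-$ as a difference of squares and applying Cauchy–Schwarz,
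$$|\mathbb E_+g-\mathbb E_-g|\le\|\sqrt{Q_+}-\sqrt{Q_-}\|_2\sqrt{2\mathbb E_+g^2+2\mathbb E_-g^2}\le\theta\sqrt{512\,\zeta}=0.64\,\theta.$$
It follows that $|\mathbb E_+f_H-\mathbb E_-f_H|>\theta=13\varepsilon$, which contradicts (2).

**Step 5: testing.** By Step 4, a successful learner identifies the MDP with error at most $\delta$ under each hypothesis. By the Bretagnolle–Huber inequality [27, Section 2.4], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$.

Let $N$ be the expected number of queries in $M_+$. By (1), the divergence between the learner's two transcripts is at most $16\lambda\theta^2N$. Hence
$$N\ge\frac{H\ln(1/(4\delta))}{16\cdot169\,\varepsilon^2}=\Omega\big(\tau\varepsilon^{-3}\ln(1/\delta)\big).\qquad∎$$

### A.8 Proof of Proposition 4.1

The states are $0$ and $1$, with $\mu=(1/3,2/3)$. The actions are *idle*, *work*$_1$ and *work*$_2$. Fix an integer $H\ge1$ and let $\lambda=1/(6H)$. In the MDP $M_i$, for $i\in\{1,2\}$, every action switches the state, except that *work*$_i$ stays put with probability $\lambda$. The diameter is one.

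For $x\in\{0,1\}$, define
$$g_x(s,a)=\mathbf 1[s=x]\big(1+\mathbf 1[a\ne\textit{idle}]\big)-\tfrac23,$$
and take the four costs $\frac12\pm\frac38g_x$.

Call $t\bmod2$ the *light* state at time $t$. Playing the reliable work action in the light state and idling in the other gives $\mathbb Eg_x=0$ forever. So $\rho^*=1/2$, and a $1/400$-optimal policy has $|\mathbb Eg_x|\le\xi:=1/150$ at all times.

Fix such a policy in $M_i$, and let $1/3+u_t$ be the mass of the light state. The working mass is within $\xi$ of $1/3-u_t$ in the light state, and within $\xi$ of $u_t$ in the other state. In particular $u_t\ge-\xi$.

Let $F_t$ be the probability of being in the light state and playing *work*$_i$. Then
$$u_{t+1}-u_t\le\lambda(u_t+\xi-F_t).\tag{3}$$
Since $u_0=0$, we have $u_t+\xi\le\xi(1+\lambda)^t\le2\xi$ for $t\le H$.

Suppose the same policy is $1/400$-optimal in both MDPs, and mark the MDP by a superscript. Its two trajectory laws up to time $H$ are within distance $\lambda H=1/6$. Hence $F^1_t+F^2_t\ge(1/3-2\xi)-1/6$. Summing (3) over $t<H$ and over both MDPs gives
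$$-2\xi\le u^1_H+u^2_H\le\tfrac16\big(6\xi-\tfrac16\big).$$
This forces $\xi\ge1/108$, a contradiction.

A successful learner must therefore distinguish $M_1$ from $M_2$. After $N$ queries its two transcripts are within distance $N\lambda$, so $N\ge1/(3\lambda)=2H$. Since $H$ is arbitrary, no finite $N$ suffices. ∎

### A.9 Proof of Theorem 4.3

An *end component* [12] is a nonempty set of state–action pairs whose transitions stay among its states and make those states strongly connected. Maximal end components (MECs) have disjoint state sets. Call a pair *internal* if it belongs to a MEC, and an *exit* otherwise. Let $p$ be the least positive transition probability.

**Lemma A.1.** *Under any policy, the expected number of exits played is at most $X=(2/p)^S$.*

*Proof.* Partition $\mathcal S$ into blocks: the state sets of the MECs and the remaining singletons. We claim that every nonempty family of blocks contains a block all of whose exits can leave the union of the family.

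Otherwise, select in each block one exit supported in the union, together with all internal pairs of these blocks. A bottom strongly connected component of the resulting graph, with its selected pairs, is an end component. It is a union of blocks, so it contains an exit. This is a contradiction.

Removing such blocks one at a time orders them as $B_1,B_2,\dots$, so that every exit of $B_i$ reaches an earlier block with probability at least $p$. Let $\Psi=(p/2)^i$ on $B_i$. Internal pairs preserve $\Psi$. After an exit from $B_i$, its expectation is at least $p(p/2)^{i-1}=2\Psi$, an increase of at least $(p/2)^S$. The lemma follows from $0<\Psi\le1$. ∎

A MEC of period $d$ splits into $d$ cyclic classes, and every internal move advances the class by one. Let $k=3S^2$. If the class of $s'$ is $k$ steps ahead of the class of $s$, there is an internal path of length exactly $k$ from $s$ to $s'$.

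To see this, take a smallest class, of size $r\le S/d$. Its $d$-step graph is primitive, so it has walks of every length at least $(r-1)^2+1$ between any two of its states [29]. Fewer than $d$ steps connect $s$ to this class, and fewer than $d$ connect it to $s'$. The remaining length is a multiple of $d$ and is at least $S^2\ge dr^2$.

**Reduction to a finite horizon.** Set
$$\kappa=(p/A)^k,\qquad\Lambda=S!,\qquad L=\Lambda\lceil k/(\kappa\varepsilon)\rceil,\qquad T=L\lceil X/\varepsilon\rceil.$$
We construct a finite-memory policy with peak cost at most $\rho_T+3\varepsilon$.

Let $\pi$ be a Markov policy attaining $\rho_T$. By Lemma A.1, some window $[t_0,t_0+L)\subseteq[0,T)$ contains an exit with probability at most $\varepsilon$. Obtain $\pi'$ from $\pi$ by replacing, within this window, each exit at a MEC state by an internal action. Up to the end of the window, $\pi'$ has expected costs at most $\rho_T+\varepsilon$. The event $Z$ that $s_{t_0}$ lies in a MEC has probability at least $1-\varepsilon$.

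Draw $U$ uniformly from $\{0,\Lambda,\dots,L-\Lambda\}$, and follow $\pi'$ until time $t_0+U$. If $Z$ fails, play a fixed action from then on. Otherwise proceed in rounds of length $L$, as follows.

1. Draw a virtual state from the law of $s_{t_0}$, conditioned on the MEC and cyclic class of the current real state.
2. Simulate the window of $\pi'$ from the virtual state. Meanwhile, play uniformly random internal actions in the real process.
3. Once the two states coincide, follow the window of $\pi'$ in the real process for the rest of the round.

On $Z$, only internal actions are played after time $t_0$. Every round starts a multiple of $\Lambda$ steps after $t_0$, and hence starts in the cyclic class of $s_{t_0}$.

Consider the path that is virtual before the meeting and real after it. By the Markov property, on $Z$ it has the law of the window of $\pi'$ restricted to $Z$.

Now let the two independent processes run without merging, and condition on the virtual path. In each stretch of $k$ steps, the real walk ends at the virtual state with probability at least $\kappa$, by the path property above. So the probability of no meeting by offset $u$ is at most $(1-\kappa)^{\lfloor u/k\rfloor}$. Given $U$, every expected cost at offset $u$ is therefore at most
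$$\rho_T+2\varepsilon+(1-\kappa)^{\lfloor u/k\rfloor}.$$
For a fixed time, distinct values of $U$ give distinct offsets. The last term thus averages to at most $(\Lambda/L)(k/\kappa)\le\varepsilon$. This proves $\rho_T\le\rho^*\le\rho_T+3\varepsilon$. The policy stores only bounded counters and one virtual state.

**Polynomial space.** The number $\log T$ is polynomial in the input length and $\log(1/\varepsilon)$. Given a threshold, a nondeterministic machine guesses $T$ decision rules one at a time, with $\beta$-bit probabilities. It keeps only a counter and the current state law, rounded to $\beta$ bits. It accepts if all computed costs are at most the threshold.

Stochastic maps do not expand $\ell_1$ distances. So rounding the rules and the laws introduces total error $O(TSA\,2^{-\beta})$, which is at most $\varepsilon$ for $\beta=O(\log(TSA/\varepsilon))$. The least accepted multiple of $\varepsilon$ is within $2\varepsilon$ of $\rho_T$. By Savitch's theorem, it can be found in deterministic polynomial space. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

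### A.10 Proof of Theorem 4.4

We use two known results.

**Fact 1 (from [24]; see also [10]).** Let $\varphi(x_1,\dots,x_n)$ be a 3-CNF formula, and let $\mathrm{op}_1,\dots,\mathrm{op}_n\in\{\max,\mathrm{average}\}$. Define $F=\varphi$ on $\{0,1\}^n$, and $F(x)=\mathrm{op}_{i+1}(F(x0),F(x1))$ for $x\in\{0,1\}^i$ with $i<n$. It is PSPACE-hard to distinguish $F(\emptyset)\le1/2$ from $F(\emptyset)\ge9/10$.

This is the public-coin interactive proof for PSPACE, with the Cook–Levin reduction applied to the verifier. The auxiliary variables come last and are maximized.

**Fact 2 ([6, 17]).** Let $\Lambda$ be the product of the first $k$ odd primes. In time polynomial in $k$, one can construct fan-in-two circuits of depth $O(\log k)$ that compute the binary digits of an integer in $[0,\Lambda)$ from its residues modulo these primes. In particular, each digit has a formula of polynomial size.

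In the reduction, time enumerates the assignments $x$, and the policy must maintain upper bounds on $F$ along the current assignment. It stores these bounds in registers that change too slowly to be altered between sibling nodes.

**Components.** The MDP is a disjoint union of $N$ components with actions $\{0,1\}$, each with initial mass $1/N$. The probabilities below are conditional on the component, so a policy controls the components separately.

- A *clock* is a deterministic cycle of prime length $p$, started at $0$. Its state at time $t$ is $t\bmod p$.
- A *free variable* has one state. Its value $\Pr[a_t=1]$ can be any sequence in $[0,1]$.
- A *register* of rate $\lambda$ has states $\{0,1\}$ and starts at $0$. With probability $\lambda$ its state is overwritten by the action. Its value $v(t)=\Pr[s_t=1]$ obeys $v(t+1)=(1-\lambda)v(t)+\lambda\Pr[a_t=1]$, so it changes by at most $\lambda$ per step.

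**Time scales.** Let $\theta=1/(8(n+1))$, and let $D$ be the least power of two with $D\ge8(n+1)$. Put $h_i=D^{2(n-i)}$ for $0\le i\le n$. Include clocks for the first $k=\log_2h_0$ odd primes, so that $\Lambda>h_0$.

Write $\bar t=t\bmod\Lambda$, and let $x_i(t)=\lfloor\bar t/h_i\rfloor\bmod2$ for $1\le i\le n$. Call $t$ *active* if $\bar t<h_0$ and $\bar t\bmod h_i\ge h_i/2$ for all $0\le i<n$. The $x_i(t)$ are binary digits of $\bar t$, and being active prescribes a disjoint set of digits.

For $0\le i<n$ and $b\in\{0,1\}$, include a register $v_i^b$ of rate $\lambda_i=D/h_i=1/(Dh_{i+1})$. We want to enforce the following guarded inequalities:
$$\begin{aligned}
\mathrm{op}_1(v_0^0,v_0^1)&\le\tfrac12+\theta&&\text{if $t$ is active};\\
\mathrm{op}_{i+1}(v_i^0,v_i^1)&\le v_{i-1}^b+\theta&&\text{if $t$ is active and }x_i(t)=b\quad(1\le i<n);\\
1&\le v_{n-1}^b+\theta&&\text{if $t$ is active, }x_n(t)=b\text{ and }\varphi(x(t))=1.
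\end{aligned}\tag{4}$$
A maximum stands for two inequalities. Each inequality has the form $f\le0$, where $f$ is affine in the registers and never exceeds $1$.

**Removing the guards.** By Fact 2, each guard has an AND/OR formula with at most $\ell$ gates, where $\ell$ is polynomial in the input length. Its inputs are indicators that a clock lies in a given set of states.

Give each gate a free variable $g$. If its inputs are $g_1$ and $g_2$, require $g\ge g_1+g_2-1$ for an AND gate, and both $g\ge g_1$ and $g\ge g_2$ for an OR gate. Replace the guarded inequality by $f+g_{\rm out}-1\le0$. Let $\mathcal I$ be the resulting system of affine inequalities, imposed at all times. It has two properties.

- If (4) holds, setting every gate variable to its truth value satisfies $\mathcal I$.
- Suppose $\mathcal I$ is violated by at most $\xi:=\theta/(\ell+1)$. By induction, a true subformula with $j$ gates has value at least $1-j\xi$. Hence (4) holds with $2\theta$ in place of $\theta$.

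**Completeness.** Suppose $F(\emptyset)\le1/2$. In register $v_i^b$, play action $1$ with probability $F(x_1(t)\cdots x_i(t)\,b)$.

At an active time, this target has been constant for at least $h_i/2$ steps. The register is therefore within $(1-\lambda_i)^{h_i/2}\le e^{-D/2}\le\theta/2$ of its target. The recursion defining $F$ gives (4), so $\mathcal I$ can be satisfied forever.

**Soundness.** Suppose some policy violates $\mathcal I$ by at most $\xi$ at all times. For $x\in\{0,1\}^i$, define
$$t(x)=h_0-1-\sum_{l\le i}(1-x_l)h_l.$$
This time is active, and its assignment is $x$ followed by ones. Moreover $t(x1)=t(x)$ and $t(x0)=t(x)-h_{i+1}$.

Let $y(\emptyset)=1/2$, and let $y(x)=v_{i-1}^{x_i}(t(x))$ for $x\in\{0,1\}^i$ with $i\ge1$. A register $v_i^b$ moves by at most $\lambda_ih_{i+1}=1/D$ between times $t(xb)$ and $t(x)$. Applying (4) at time $t(x)$, with tolerance $2\theta$, gives
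$$y(x)\ge\mathrm{op}_{i+1}\big(y(x0),y(x1)\big)-\tfrac1D-2\theta\quad(i<n),\qquad y(x)\ge\varphi(x)-2\theta\quad(i=n).$$
By backward induction,
$$\tfrac12=y(\emptyset)\ge F(\emptyset)-2\theta(n+1)-n/D\ge F(\emptyset)-\tfrac38.$$
Hence $F(\emptyset)\le7/8<9/10$.

**Costs.** Each variable equals $N$ times the probability of a set of state–action pairs. Each inequality of $\mathcal I$ involves $O(1)$ variables with bounded coefficients. It therefore reads $\mathbb E\gamma(s_t,a_t)\le0$, where $|\gamma|\le R$ for a common integer $R=O(N)$.

Take the costs $\frac12+\frac{\gamma}{2R}$ and set $\varepsilon=\xi/(2R)$, so that $1/\varepsilon$ is a polynomially bounded integer. If $F(\emptyset)\le1/2$, then $\rho^*\le1/2$. If $F(\emptyset)\ge9/10$, then $\rho^*\ge1/2+\varepsilon$.

Finally, we reduce the $m$ costs to one. Stretch each step into $m$ steps, store the chosen pair $(s,a)$ in the state, and charge $c_j(s,a)$ at the $j$-th of them. The new MDP has polynomial size, two actions and the same value $\rho^*$. ∎
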